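\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\COVES}{\operatorname{COVES}}
\newcommand{\sumd}{\sum_{D_i=d}}

\title{Asymptotic normality of the covariate-adjusted\\ expected shortfall test by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariate-adjusted expected shortfall (COVES) test of He, Hsu and Hu compares two treatments through the outcomes that lie above a fitted regression quantile. Its null distribution was derived from the Bahadur representation of that quantile. We give a short, self-contained proof that needs no such representation, no empirical process theory and no convexity lemma. Counting the observations in four fixed strips bounds, in one step, both the error of the fit and its effect on the tail averages. The proof allows any ratio of the two sample sizes, and it removes or weakens three of the original conditions.
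\end{abstract}

\section{Introduction}\label{sec1}

We consider the null distribution of the COVES test, which \citet{HHH} designed for randomized trials where a treatment acts mainly on one tail of the outcome. The test fits a regression quantile, averages the covariate-adjusted outcomes above the fit in each group, and studentizes the difference. Their Theorem~3.1 states that the result is asymptotically standard normal. The difficulty is that the same fit both adjusts the outcomes and selects those to be averaged.

Existing arguments for statistics of this kind have two stages. The first is an asymptotic theory for the regression quantile. For this, He, Hsu and Hu cite the Bahadur representation [\citet{HS}; \citet{K05}]. The simplest route that we know is that of \citet{P91}, \citet{HP} and \citet{Kn}. It approximates the loss by a quadratic at each point, makes the approximation uniform by a convexity lemma, and then compares minimizers. The second stage bounds the effect of the estimated threshold on the tail sum. It goes back to the work of \citet{RC} on trimmed least squares. In the two-step shortfall regression of \citet{B20}, \citet{PW} and \citet{HTZ}, it rests on Neyman orthogonality and takes a rate for the first stage as input.

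The purpose of this paper is to replace both stages by one pair of inequalities. The change in the quantile loss is a linear term plus a nonnegative remainder. Optimality of the fit bounds the remainder from above, and a binomial count bounds it from below. Together they show that the fit is root-$n$ consistent and that it changes the loss in each group by only $O_p(1)$. An exact identity then reduces COVES to a two-sample $t$-statistic. The only tools are Fatou's lemma, Chebyshev's inequality, the law of large numbers and the central limit theorem.

The closest earlier argument is that of \citet{WZ}. For one sample without covariates, they bound a nonnegative remainder by a score times the error of the sample quantile, and our upper bound is the regression form of theirs. Bounding a nonnegative sum from below by counting its large terms is the idea behind the small-ball method of \citet{M15}. What we add is that four fixed counts per group serve for every possible fit, so that no uniform approximation is needed.

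Section~\ref{sec2} recalls the quantile loss, and Section~\ref{sec3} states the theorem. Section~\ref{sec4} shows why two of its conditions are there, Section~\ref{sec5} corrects a lemma of the original paper, and Section~\ref{sec6} concludes. The complete proof is in the Appendix and does not depend on Sections~\ref{sec4}--\ref{sec6}.

\section{A primer on the quantile loss}\label{sec2}

Fix $\tau\in(0,1)$, and write $q=1-\tau$ and $x^+=\max(x,0)$. The regression quantiles of \citet{KB} minimize a sum of the losses
\[
\rho(x)=x^+-qx .
\]
A sum of losses is thus a sum over the upper tail, up to a linear term. This link with the expected shortfall is well known; see \citet{RU} and \citet{BKK}.

Since $(e-u)^+=(e-u)+(u-e)^+$, we have for all real $e$ and $u$
\begin{equation}\label{knight}
\rho(e-u)-\rho(e)=r(e,u)-u\{I(e>0)-q\},\qquad
r(e,u)=\begin{cases}(u-e)^+,& e>0,\\ (e-u)^+,& e\le 0.\end{cases}
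\end{equation}
This is a form of the identity in \citet{Kn}. We use only two evident properties of the remainder:
\begin{equation}\label{rem}
r(e,u)\ge0,\qquad\mbox{and}\qquad r(e,u)\ge u\operatorname{sign}(e)-|e|\quad\mbox{for } e\ne0 .
\end{equation}

\section{Main result: The null distribution of COVES}\label{sec3}

The setting and notation are those of \citet{HHH}. There are two independent random samples of an outcome $Z$ and a real covariate $C$. The group with treatment indicator $D=1$ has size $N_1=m$, and the group with $D=0$ has size $N_0=n$. As in that paper, $C$ is independent of $D$, so it has the same distribution in both groups. The conditional $\tau$th quantile is
\[
Q_Z(\tau|D,C)=\alpha+\delta D+\gamma C .
\]
Given $(D_i,C_i)$, the error $e_i=Z_i-\alpha-\delta D_i-\gamma C_i$ has a density, whose value at 0 is $f_i$. As usual, this value means the derivative of the conditional distribution function at 0; continuity of the density is not required. The covariate is not constant, since otherwise $\gamma$ and the standard error below would be undefined.

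Let $(\hat\alpha,\hat\delta,\hat\gamma)$ be any measurable minimizer of $\sum_i\rho(\hat e_i)$, where $\hat e_i=Z_i-\hat\alpha-\hat\delta D_i-\hat\gamma C_i$. For $d=0,1$, put $S_d=\sumd I(\hat e_i>0)$ and
\begin{gather*}
\COVES_\tau(d)=S_d^{-1}\sumd (Z_i-\hat\gamma C_i)I(\hat e_i>0),\qquad
\bar C_\tau(d)=S_d^{-1}\sumd C_iI(\hat e_i>0),\\
V_d=\sumd(\hat e_i^+)^2-N_d^{-1}\Bigl(\sumd \hat e_i^+\Bigr)^2 .
\end{gather*}
Let $C_i^*$ be $C_i$ minus the average covariate of its group, and let $U_f=\sum_i f_iC_i^{*2}$. The test statistic is $T_\tau(m,n)=\COVES_\tau(1)-\COVES_\tau(0)$, and its squared standard error is
\begin{equation}\label{var}
s_{m,n}^2=q^{-2}\Bigl(\frac{V_1}{m^2}+\frac{V_0}{n^2}\Bigr)
+\tau q\,\{\bar C_\tau(1)-\bar C_\tau(0)\}^2\,U_f^{-2}\sum_i C_i^{*2}.
\end{equation}

\begin{theorem}\label{thm}
Assume that $EC_i^2<\infty$, that $E(e_i^+)^2<\infty$, and that $f_i\ge c$ almost surely for a constant $c>0$. If $F_{Z|C,D=1}=F_{Z|C,D=0}$, then
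\[
T_\tau(m,n)/s_{m,n}\to N(0,1)
\]
in distribution as $m,n\to\infty$, with no restriction on $m/n$.
\end{theorem}

The original statement asks for $E|C_i|^3<\infty$, an upper bound on the $f_i$, and a limit for $U_f/(m+n)$. None of these is needed. It does not list $E(e_i^+)^2<\infty$, but the variance calculation in its proof uses this moment, and Section~\ref{sec41} shows that the statement is false if the condition is omitted.

Let $\mu_d$ and $v_d$ be the sample mean and variance (with divisor $N_d$) of the $e_i^+$ in group $d$. In the Appendix, the theorem is read off from the expansions
\begin{align}
q\,T_\tau(m,n)&=\mu_1-\mu_0+O_p\Bigl(\frac{1+\mu_1}{m}+\frac{1+\mu_0}{n}\Bigr),\label{expT}\\
q^2s_{m,n}^2&=\frac{\{\sqrt{v_1}+o_p(1)\}^2}{m}+\frac{\{\sqrt{v_0}+o_p(1)\}^2}{n}+o_p\Bigl(\frac1{m+n}\Bigr),\label{exps}
\end{align}
which are proved without any moment condition on the errors.

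\section{Investigations of the conditions}\label{sec4}

\subsection{Heavy upper tails}\label{sec41}

Suppose that $E(e_i^+)^2$ may be infinite. The proportion of zeros among the $e_i^+$ tends to $\tau$, and $v_d$ is at least this proportion times $\mu_d^2$. Also, $1/\mu_d=O_p(1)$ by the law of large numbers for $\min(e_i^+,1)$. Hence $1+\mu_d=O_p(\sqrt{v_d})$, and (\ref{expT}) and (\ref{exps}) give
\[
T_\tau(m,n)/s_{m,n}=\{1+o_p(1)\}\,t_{m,n}+o_p(1),\qquad
t_{m,n}=\frac{\mu_1-\mu_0}{(v_1/m+v_0/n)^{1/2}} .
\]
Whatever the tails, then, the conclusion of Theorem~\ref{thm} holds exactly when it holds for the two-sample $t$-statistic of the $e_i^+$.

It can fail. Let $m=n$, let $C$ be standard normal, and let $Z=e$ be independent of $C$, with a positive continuous density, $\tau$th quantile 0, and $P(e>x)=1/\log x$ for large $x$. All the conditions listed in the original theorem hold. Let $M>M'$ be the two largest errors. The expected number of errors above $\exp(\sqrt n)$ is $2\sqrt n$, so $\log M'>\sqrt n$ with probability tending to one. On that event,
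\[
P(M\le n^2M'\mid M')=1-\frac{\log M'}{\log M'+2\log n}\le\frac{2\log n}{\sqrt n}.
\]
Thus $nM'/M\to0$ in probability. Both $|\mu_1-\mu_0|$ and the denominator of $t_{n,n}$ are then $\{1+o_p(1)\}M/n$, so $|T_\tau(n,n)|/s_{n,n}\to1$ in probability.

\subsection{Unbalanced covariates}\label{sec42}

\citet{PW} observed that COVES can be biased when the covariate is unbalanced. Indeed, the standing assumption that $C$ and $D$ are independent cannot be dropped from the theorem. Let $C=\pm2$, with positive probabilities that differ between the groups. Let $Z=(3+C)\epsilon$, where $\epsilon$ is normal with $\tau$th quantile 0 and independent of $(C,D)$. The null hypothesis holds. The proofs of Lemma~\ref{lem}, (\ref{count}) and (\ref{exact}) apply unchanged and give
\[
T_\tau(m,n)\to q^{-1}E(\epsilon^+)\{E(C|D=1)-E(C|D=0)\}\ne0
\]
in probability, while $s_{m,n}\to0$.

\section{A correction to the original lemma}\label{sec5}

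Let $\bar e_\tau(d)=S_d^{-1}\sumd e_iI(\hat e_i>0)$, and let $\hat q_d$ be the proportion of positive errors in group $d$. The second assertion of Lemma~1 in \citet{HHH} is that $\bar e_\tau(d)=\mu_d/\hat q_d+o_p((m+n)^{-1/2})$. The denominator should be $q$. To see this, center the covariate as in the Appendix. Then Lemma~\ref{lem} and Steps 2 and 3 there give
\[
\bar e_\tau(d)=\COVES_\tau(d)-\alpha+(\hat\gamma-\gamma)\bar C_\tau(d)=\mu_d/q+o_p(N_d^{-1/2}),
\]
whereas $\sqrt{N_d}\,(\mu_d/q-\mu_d/\hat q_d)$ has a normal limit with variance $\tau(Ee_i^+)^2/q^3>0$. The original proof goes on to use $q$ in its approximating statistic, so the standard error (\ref{var}) is not affected.

\section{Conclusions}\label{sec6}

The null distribution of COVES can be found without the limiting distribution of the regression quantile. It is enough that the fit is root-$n$ consistent and changes the loss by a bounded amount, and one counting argument gives both facts. The proof also shows that the second term of (\ref{var}) is negligible under the null hypothesis in a randomized trial. The test therefore keeps its asymptotic level when $U_f$ is replaced by any estimate with $(m+n)/\hat U_f=O_p(1)$, whether or not that estimate is consistent.

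\appendix
\section*{Appendix: Proof}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Under the null hypothesis, $\delta=0$, the pairs $(C_i,e_i)$ are i.i.d., and $P(e_i>0|C_i)=q$. Centering and rescaling the covariate changes none of $e_i$, $\hat e_i$, $T_\tau(m,n)$ and $s_{m,n}$. As $C$ is not constant, we may therefore assume that
\[
EC=0,\qquad P(C>1)>0,\qquad P(C<-1)>0 .
\]
Put $a_d=\hat\alpha+\hat\delta d-\alpha$ and $b=\hat\gamma-\gamma$, so that in group $d$ we have $\hat e_i=e_i-u_i$ with $u_i=a_d+bC_i$. The error of the fit and the change in the loss in group $d$ are
\[
\Delta_d=|a_d|+|b|,\qquad L_d=\sumd\{\rho(\hat e_i)-\rho(e_i)\}.
\]

\begin{lemma}\label{lem}
For $d=0,1$, we have $\Delta_d=O_p(N_d^{-1/2})$ and $L_d=O_p(1)$.
\end{lemma}

\begin{proof}
Let $\xi_i=I(e_i>0)-q$, and put
\[
R_d=\sumd r(e_i,u_i)\ge0,\qquad W_d=\Bigl|\sumd\xi_i\Bigr|+\Bigl|\sumd C_i\xi_i\Bigr| .
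\]
By (\ref{knight}), $|L_d-R_d|\le\Delta_dW_d$. The fit minimizes the loss, so $L_0+L_1\le0$, and hence
\begin{equation}\label{upper}
R_0+R_1\le\Delta_0W_0+\Delta_1W_1 .
\end{equation}

For $h>0$, consider the four strips $\{0<je<h,\ kC>1\}$ in the $(C,e)$ plane, where $j,k\in\{-1,1\}$. Let $J_d(h)$ be the smallest number of points of group $d$ in any of them. Choose the signs so that $ja_d=|a_d|$ and $jb=k|b|$. Each point of group $d$ in that strip has $ju_i=|a_d|+|b|kC_i\ge\Delta_d$, so $r(e_i,u_i)\ge\Delta_d-h$ by (\ref{rem}). As all the remainders are nonnegative,
\begin{equation}\label{lower}
R_d\ge(\Delta_d-h)^+J_d(h).
\end{equation}

It remains to compare $W_d$ with $J_d$, neither of which involves the fit. Fix $\varepsilon>0$. Since $E(\xi_i|C_i)=0$ and $EC^2<\infty$, Chebyshev's inequality gives a $K>0$ such that, with probability at least $1-\varepsilon$, we have $W_d\le K\sqrt{N_d}$ for both $d$. By conditioning on $C$ and Fatou's lemma,
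\[
\liminf_{h\downarrow0}h^{-1}P(0<je<h,\ kC>1)\ge c\,P(kC>1)>0 .
\]
So there is a constant $H$ such that, for $h=H/\sqrt{N_d}$ and large $N_d$, each of the four counts in group $d$ is binomial with mean at least $3K\sqrt{N_d}$. By Chebyshev's inequality again, $J_d(H/\sqrt{N_d})\ge2K\sqrt{N_d}$ with probability tending to one.

Put $\Lambda=\sqrt{N_0}\,\Delta_0+\sqrt{N_1}\,\Delta_1$. With probability at least $1-\varepsilon-o(1)$, (\ref{lower}) and (\ref{upper}) now give
\[
2K(\Lambda-2H)\le R_0+R_1\le K\Lambda .
\]
Then $\Lambda\le4H$, and $|L_d|\le R_d+\Delta_dW_d\le2K\Lambda\le8KH$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\textit{Step 1: the number of positive residuals.} This step is the argument of \citet{KB}. Each group has its own intercept, so $x\mapsto\sumd\rho(\hat e_i-x)$ is minimized at 0. Its one-sided derivatives there give
\[
S_d\le qN_d\le S_d+\sumd I(\hat e_i=0).
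\]
If three residuals in a group were zero, the vector of their errors would lie in the span of $(1,1,1)$ and the vector of their covariates. This has probability zero, because the errors have a joint density given the covariates. Thus, almost surely,
\begin{equation}\label{count}
|S_d-qN_d|\le2 .
\end{equation}

\textit{Step 2: the numerator.} In group $d$ we have $Z_i-\hat\gamma C_i=\alpha+a_d+\hat e_i$, and $L_d=\sumd(\hat e_i^+-e_i^++qu_i)$ by the definition of $\rho$. Therefore
\begin{align}
S_d\{\COVES_\tau(d)-\alpha\}&=\sumd\hat e_i^++S_da_d\nonumber\\
&=N_d\mu_d+L_d+(S_d-qN_d)a_d-qb\sumd C_i .\label{exact}
\end{align}
The last three terms are $O_p(1)$, by Lemma~\ref{lem}, (\ref{count}) and $\sumd C_i=O_p(\sqrt{N_d})$. Dividing by $S_d$ and using (\ref{count}) again, we get $\COVES_\tau(d)=\alpha+\mu_d/q+O_p\{(1+\mu_d)/N_d\}$. This proves (\ref{expT}).

\textit{Step 3: the standard error.} The quantity $V_d/N_d$ is the sample variance of the $\hat e_i^+$ in group $d$, and $|\hat e_i^+-e_i^+|\le|u_i|\le\Delta_d(1+|C_i|)$. By the triangle inequality for standard deviations,
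\[
\bigl|\sqrt{V_d/N_d}-\sqrt{v_d}\bigr|\le\Delta_d\Bigl\{N_d^{-1}\sumd(1+|C_i|)^2\Bigr\}^{1/2}=o_p(1).
\]
In the second term of (\ref{var}), $U_f^{-2}\sum_iC_i^{*2}\le c^{-2}/\sum_iC_i^{*2}=O_p\{1/(m+n)\}$. So (\ref{exps}) follows once we show that $\bar C_\tau(d)=o_p(1)$. The indicators $I(\hat e_i>0)$ and $I(e_i>0)$ can differ only if $|e_i|\le|u_i|$. For fixed $\eta>0$, we have $\Delta_d\le\eta$ with probability tending to one, and then
\[
\frac{S_d}{N_d}|\bar C_\tau(d)|\le\Bigl|\frac1{N_d}\sumd C_iI(e_i>0)\Bigr|+\frac1{N_d}\sumd|C_i|\,I\{|e_i|\le\eta(1+|C_i|)\}.
\]
By the law of large numbers, the first term tends to $q|EC|=0$ and the second to its expectation. That expectation tends to 0 with $\eta$, because $E|C|<\infty$ and $P(e=0)=0$. Since $S_d/N_d\to q$, this proves (\ref{exps}).

\textit{Step 4: the limit.} Let $\nu^2=1/m+1/n$ and $\sigma^2=\operatorname{var}(e_i^+)$. This variance is finite by assumption, and positive because $P(e_i^+=0)=\tau\in(0,1)$. Since $\mu_d=O_p(1)$ and $v_d\to\sigma^2$ in probability, (\ref{expT}) and (\ref{exps}) give
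\[
\frac{T_\tau(m,n)}{s_{m,n}}=\frac{\mu_1-\mu_0+O_p(\nu^2)}{\sigma\nu\{1+o_p(1)\}} .
\]
The variables $\sqrt{N_d}(\mu_d-Ee_i^+)/\sigma$, $d=0,1$, are independent and asymptotically standard normal. The ratio $(\mu_1-\mu_0)/(\sigma\nu)$ combines them with nonrandom weights whose squares sum to one, so it tends to $N(0,1)$ however $m/n$ behaves. As $\nu\to0$, the theorem follows.
\end{proof}

\end{document}
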